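# The Approximation Threshold of Outlier Removal in High-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a list of $m$ points in $\mathbb R^n$, we wish to keep at least a $(1-\epsilon)$ fraction of them that has no $\beta$-outliers, with $\beta$ as small as possible. Dunagan and Vempala approximate the least such $\beta$ within a factor of $\frac1{1-\epsilon}$. We show that for every fixed $\epsilon\in(0,1)$, achieving any smaller constant factor is NP-hard. This holds for points in $\{0,1\}^n$, and even for algorithms that may discard any fixed fraction of the data less than one. A second construction, with $O(\log n)$-bit coordinates, gives the same bound when every large subset is well conditioned.

Under the Exponential Time Hypothesis, beating $\frac1{1-\epsilon}$ takes time $2^{n^{1-o(1)}}$. For polynomially many points this is nearly tight, since we achieve any fixed factor above 1 in time $m^{O(n)}$ times a polynomial. When distances are measured from the mean, we improve the known ratio $\frac{1-\epsilon}{1-3\epsilon}$ to $\frac{1+\delta}{1-\epsilon}$ for any fixed $\delta>0$, and show that $\frac1{1-\epsilon}$ is again the threshold. Both algorithms are for explicit lists of equally weighted points.

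## 1 Introduction

Whether a point is an outlier depends on which other points are present. Following [BFKV 98], call $x$ a $\beta$-outlier of a set $S$ if, for some direction $w$,
$$(w^Tx)^2>\beta\,\mathbf E_{y\in S}[(w^Ty)^2].$$
Let $\beta(S)$ be the least $\beta\ge0$ for which $S$ contains no $\beta$-outlier. Define $\bar\beta(S)$ in the same way after moving the origin to the mean of $S$. Thus $\bar\beta(S)$ is the largest squared Mahalanobis distance in $S$.

Dunagan and Vempala [DV 04] proved that every distribution on $b$-bit integer points has a subset of probability at least $1-\epsilon$ with $\beta(S)=O(\frac n\epsilon(b+\log\frac n\epsilon))$. They also asked for the best subset of a given distribution $\mu$, that is, for
$$\mathrm{OPT}_\epsilon=\min\{\beta(S):\mu(S)\ge1-\epsilon\}.$$
They showed that deleting the worst outliers one after another comes within a factor $\frac1{1-\epsilon}$ of this value. They also showed that exact optimization is NP-hard. That proof encodes subset-sum in indivisible weights, and it does not exclude an approximation scheme.

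The factor $\frac1{1-\epsilon}$ comes from renormalization. Once the extreme points are gone, the rest of the budget can be spent on points that contribute little in the critical directions. Deleting these raises the averages in those directions by a factor of up to $\frac1{1-\epsilon}$. *Can an efficient algorithm secure any constant share of this gain?*

We show that it cannot, unless P = NP. Our inputs are lists of points, with repetitions allowed, and $\mu$ is the uniform distribution on the list. A *part* of $\mu$ is a measure $\nu$ on the list with $0\le\nu\le\mu$. Its total mass is $|\nu|$, and we define $\beta(\nu)$ and $\bar\beta(\nu)$ using the distribution $\nu/|\nu|$. Subsets are parts, but a part may also keep a fraction of a point. Indivisible weights therefore play no role below.

**Theorem 1 (Hardness over One-Bit Support)** *Fix $\delta\in(0,\frac12)$. A 3-CNF formula of size $s$ can be converted in polynomial time into a list of $O(n)$ points in $\{0,1\}^n$, with $n\le s^{1+o(1)}$, such that*

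*(i) if the formula is satisfiable, then for every $\epsilon\in[\delta,1-\delta]$ some subset $S$ has $\mu(S)\ge1-\epsilon$ and $\beta(S)\le(1+\delta)(1-\epsilon)n$;*

*(ii) otherwise, every part $\nu$ with $|\nu|\ge\delta$ has $\beta(\nu)\ge(1-\delta)n$.*

*Both statements also hold for $\bar\beta$.*

**Corollary 1 (The Threshold)** *Fix $0<\epsilon\le\epsilon'<1$ and $1\le c<\frac1{1-\epsilon}$. It is NP-hard to find a part $\nu$ with $|\nu|\ge1-\epsilon'$ and $\beta(\nu)\le c\cdot\mathrm{OPT}_\epsilon$. Under the Exponential Time Hypothesis, there is no $\gamma>0$ for which this can be done in time $2^{n^{1-\gamma}}$ times a polynomial in the input length. The same holds for $\bar\beta$.*

For example, suppose the optimum is allowed to discard half of the data. Then an efficient algorithm cannot come within a factor 1.99 of it, even if the algorithm may discard 99%.

The good subset in theorem 1 lies in a proper subspace, so one might suspect that the difficulty is in finding that subspace. Theorem 2 (section 3) shows that it is not. It gives the same gap on instances that satisfy the full-dimensional condition of [DV 04] with a constant condition number. Both theorems start from a combinatorial problem described in section 2, and we prove theorem 1 in section 4.

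The main idea is to compute with cascades of outliers. On the points $2,4,8,\ldots$ used in the lower bound of [DV 04], deleting the largest point makes the next one an outlier. Now place a heavy cluster at the top of such a sequence. The sequence is harmless while the cluster is present, but if the cluster is deleted, the entire sequence must follow. This lets us express that one group of points requires another, and it costs few dimensions. We arrange the requirements so that, for an unsatisfiable formula, giving up more than a few groups forces the loss of all of them.

We know of no earlier inapproximability result for this problem. The closest work concerns other objectives. Bernholt [B 06] proved that several robust estimators are NP-hard to compute exactly. Hardt and Moitra [HM 13] studied the problem of finding a subspace that contains many of the points, and Gao, Shan, Srinivas and Vijayaraghavan [GSSV 25] that of finding a small ellipsoid containing most of them. Their hardness results assume the Small Set Expansion Hypothesis and come from hidden subspaces. In theorem 2, no proper subspace contains even a $\delta$ fraction of the points.

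In section 5 we show that the time bound of corollary 1 is nearly the truth, by giving a $(1+\delta)$-approximation whose exponent is linear in $n$. In section 6 we use this algorithm to approximate $\bar\beta$ within $\frac{1+\delta}{1-\epsilon}$ in polynomial time, for every $\epsilon<1$. The previous ratio was $\frac{1-\epsilon}{1-3\epsilon}$, for $\epsilon<\frac13$ [DV 04]. Section 7 collects the facts about second moments that we use along the way.

## 2 Systems of Requirements

Let $V$ be a set of $N$ elements. A *rule* is a pair $(v,P)$ with $v\in V$ and $\emptyset\ne P\subseteq V\setminus\{v\}$. We read it as "$v$ requires $P$" and call $v$ its *head*. A set $C\subseteq V$ is *supported* if $P\cap C\neq\emptyset$ for every rule $(v,P)$ with $v\in C$.

A system of rules is *$k$-bounded* if each $P$ has at most $k$ elements, each element occurs in at most $k$ rules, and each element is the head of some rule. Such a system has at most $kN$ rules.

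Finding a small nonempty supported set is a variant of the minimum monotone satisfying assignment problem [ABMP 01]. We need a version with an extreme gap and nearly linear size. The proof combines the usual decoding of lists of labels [LY 94] with amplification by a disperser, as in [U 99]. It uses two published results.

*Label cover* [MR 10]. For each $\rho>0$ there is a constant $q$ with the following property. A 3-CNF formula of size $s$ can be converted in polynomial time into a bipartite graph with edge set $E$, where $|E|\le s^{1+o(1)}$, and maps $\pi_e:[q]\to[q]$. A labelling $\phi$ of the vertices satisfies $e=(u,u')$ if $\pi_e(\phi(u))=\phi(u')$. If the formula is satisfiable, some labelling satisfies every edge. Otherwise none satisfies more than a $\rho$ fraction. (Duplicating left labels and adding unused right labels makes the two alphabets equal, and as large as we like.)

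*Expanders* [A 21]. For each even $d\ge4$ and each sufficiently large number of vertices, one can construct in polynomial time a $d$-regular graph whose nontrivial eigenvalues are at most $3\sqrt d$ in absolute value. By the expander mixing lemma, if no edge joins two vertex sets of densities $\alpha$ and $\alpha'$, then $\alpha\alpha'\le9/d$.

**Lemma 1 (Gap for Supported Sets)** *Let $1/\eta\ge3$ be an integer. There is a constant $k$ such that a 3-CNF formula of size $s$ can be converted in polynomial time into a $k$-bounded system, with $1/\eta\le N\le s^{1+o(1)}$, such that*

*(i) if the formula is satisfiable, there are supported sets of every size between $\eta N$ and $(1-\eta)N$;*

*(ii) otherwise, every nonempty supported set has at least $(1-\eta)N$ elements.*

**Proof:** Take a label cover instance with $\rho=(\eta^2/72)^2$ and $q\ge16/\eta$. By taking disjoint copies we may assume that $|E|$ exceeds any given constant. Fix a cyclic order on $E$, and one on the edges at each vertex. There are three kinds of elements.

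- A *label* is a triple $(e,u,a)$, where $u$ is either endpoint of $e$ and $a\in[q]$. Let $X$ be the set of labels.
- A *witness* is a pair $(e,a)$ with $a\in[q]$. Let $Y_e$ be the set of witnesses of $e$.
- The *ballast* is $Z=X\times[3/\eta]$.

Labels and witnesses number $\frac32|X|\le\eta N/2$ in all. Place an expander on $X$, of even degree $d\in[\eta q/4,\eta q/2]$. The rules are as follows.

1. If $u$ has degree at least two, the label $(e,u,a)$ requires $\{(e',u,a)\}$, where $e'$ is the next edge at $u$.
2. For $e=(u,u')$, the witness $(e,a)$ is the head of three rules. It requires $\{(e,u,a)\}$, it requires $\{(e,u',\pi_e(a))\}$, and it requires $Y_{e^+}$, where $e^+$ is the next edge of $E$.
3. A label $x$ requires $\{(x',i)\}$, for each expander neighbor $x'$ of $x$ and each $i$.
4. The ballast element $((e,u,a),i)$ requires $Y_e$.

This system is $k$-bounded for some $k$ depending only on $\eta$, and $N=O(|E|)$.

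Suppose $\phi$ satisfies every edge. Take the labels $(e,u,\phi(u))$, the witness $(e,\phi(u))$ for each $e=(u,u')$, and the ballast demanded by rule 3. This set is supported. It contains at most a $d/q\le\eta/2$ fraction of the ballast, so it has at most $\eta N$ elements. It stays supported as we add the remaining ballast one element at a time. This proves (i).

Now suppose the formula is unsatisfiable, and let $C$ be nonempty and supported. By rules 3 and 4, $C$ contains a witness. By rule 2 it then contains a witness of every edge. By rule 1, the list $\Lambda(u)=\{a:(e,u,a)\in C\}$ does not depend on $e$.

Label each vertex by a random member of its list. By rule 2, the edge $e=(u,u')$ is satisfied with probability at least $1/\ell_e^2$, where $\ell_e=(|\Lambda(u)|+|\Lambda(u')|)/2$. By convexity, the average of $\ell_e$ must be at least $\rho^{-1/2}$. Hence $C\cap X$ has density at least $1/(q\sqrt\rho)$ in $X$.

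The labels with no neighbor in $C\cap X$ therefore have density at most
$$9q\sqrt\rho/d\le36\sqrt\rho/\eta=\eta/2.$$
By rule 3, $C$ contains all but an $\eta/2$ fraction of the ballast, which proves (ii). ■

In the next two sections we fix $\eta\le\delta^2/100$ with $1/\eta$ an integer, and we start from the system of lemma 1. Each element $v$ will own $L$ *classes* of points, denoted $(v,1),\ldots,(v,L)$. All classes have the same size.

Scaling a measure does not change $\beta$, so we give each element mass 1 and each class mass $1/L$. The parts we must consider then have $|\nu|\ge\delta N$. We write $M_\nu=\int xx^Td\nu$, and $M_S$ when $\nu$ is the restriction to a subset $S$. By fact 1,
$$\beta(\nu)=|\nu|\max_{x\in\operatorname{supp}\nu}x^TM_\nu^+x,$$
where $M^+$ denotes the pseudoinverse.

For a satisfiable formula and $\epsilon\in[\delta,1-\delta]$, lemma 1 provides a supported set $C$ with
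$$(1-\epsilon)N\le|C|\le(1-\epsilon+\eta)N.\tag{1}$$
In both constructions, the good subset $S$ consists of all points owned by the elements of $C$.

## 3 Hardness over Full-Dimensional Support

We begin with the construction in which coordinates can have different magnitudes, since a rule then needs only one coordinate.

**Theorem 2 (Hardness over Full-Dimensional Support)** *Fix $\delta\in(0,\frac12)$. A 3-CNF formula of size $s$ can be converted in polynomial time into a list of points in $\mathbb Z^n$ with $O(\log n)$-bit coordinates, where $n\le s^{1+o(1)}$, and a number $B=\Theta(n)$. The uniform probability distribution $\mu$ on the list has the following properties.*

*(i) If the formula is satisfiable, then for every $\epsilon\in[\delta,1-\delta]$ some subset $S$ has $\mu(S)\ge1-\epsilon$ and $\beta(S)\le(1+\delta)(1-\epsilon)B$.*

*(ii) Otherwise, every part $\nu$ with $|\nu|\ge\delta$ has $\beta(\nu)\ge(1-\delta)B$.*

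*(iii) In either case, every part $\nu$ with $|\nu|\ge\delta$ satisfies $\frac\delta2I\preceq M_\nu\preceq R^2I$, where $R$ depends only on $\delta$.*

*Statements (i) and (ii) also hold for $\bar\beta$.*

Let $G$ and $t$ be the constants of fact 4, and set
$$\lambda=\frac{2G}\eta,\qquad D=\frac k{\eta^2},\qquad L=\frac{kD\lambda^2}\eta,\qquad Q=\big\lceil\sqrt{GLN}\,\big\rceil,\qquad B=\lambda^2DN.$$
Each element has a *private block* of $D$ coordinates, and each rule has one coordinate. Thus $DN\le n\le2DN$. The points in the first $kD$ classes of an element are its *probes*. They have total mass $\theta=kD/L=\eta/\lambda^2$.

Each class $(v,l)$ has a vector $a$ of amplitudes, given by this table.

| coordinate $j$ | $a_j$ for a class of probes | $a_j$ for any other class |
|---|---|---|
| in the private block of $v$ | $\lambda$ | $1$ |
| of a rule with head $v$ | $2^l$ | $2^l$ |
| of a rule $(u,P)$ with $v\in P$ | $2^L$ | $0$ |
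| any other | $0$ | $0$ |

The rule coordinates enforce the requirements. The probes detect an element that has been thinned out, because they become more extreme as its other points are deleted.

Let $\Omega$ be a uniform sample space of polynomial size carrying $t$-wise independent signs $\sigma_j$ and $\sigma_{j,i}$, for $j\le n$ and $i\le G$ [ABI 86]. A class has one point for each outcome in $\Omega$, with coordinates
$$x_j=a_j\sigma_j+\frac1Q\sum_{i=1}^G\sigma_{j,i}.$$
We call the first term the *signal* and the second the *noise*. The list in the theorem consists of the integer vectors $Qx$, and this scaling does not affect $\beta$.

Each coordinate of the noise is at most $G/Q\le\eta$ in absolute value. For any part $\nu$ and any $w$, pairwise independence gives
$$\int(w^T\mathrm{noise})^2d\nu\le\frac{GN}{Q^2}|w|^2\le\frac{|w|^2}L.\tag{2}$$

Given a part $\nu$, call an element *live* if $\nu$ gives its probes mass greater than $1/L$.

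**Lemma 2 (Cascade along a Coordinate)** *If $|\nu|\ge\delta N$ and $\beta(\nu)<B$, then the live elements form a nonempty supported set.*

**Proof:** We show that if $\nu$ gives $v$ positive mass and $(v,P)$ is a rule, then $P$ contains a live element. This is enough, because some element has positive mass and every element is the head of a rule.

Suppose $P$ contains no live element. Let $j$ be the coordinate of the rule, and let $a^*\ge2$ be the largest amplitude $a_j$ of a class that has positive mass. The classes of $v$ have distinct powers of two as amplitudes, so their signals contribute at most $\frac43(a^*)^2/L$ to the second moment in coordinate $j$. The signals of the probes of $P$ contribute at most $k(a^*)^2/L$. All other signals vanish there. Together with (2), this gives
$$\int x_j^2\,d\nu\le2\left(k+\tfrac43\right)\frac{(a^*)^2}L+\frac2L\le\frac{8k(a^*)^2}L.$$
Some point in the support has $|x_j|\ge a^*/2$. Hence
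$$\beta(\nu)\ge\frac{\delta NL}{32k}=\frac{\delta B}{32\eta}\ge B,$$
a contradiction. ■

**Lemma 3 (Probes Detect Thinning)** *Let $v$ be live, and let $s_v$ be the mass that $\nu$ gives to all the points of $v$. Then*
$$\beta(\nu)\ge\frac{(1-\eta)^2\lambda^2D\,|\nu|}{s_v+6\eta}.$$

**Proof:** For a point of $v$, let $\sigma\in\{\pm1\}^D$ be the signs of its signal on the private block of $v$.

Draw a probe of $v$ with probability proportional to $\nu$. Since $v$ is live, the resulting outcome in $\Omega$ has a density $f\le\theta L=kD$, so $\mathbf Ef^2\le kD$. The restriction of $\nu$ to the other points of $v$ induces a measure on $\Omega$ with density $f'\le1$, where $\mathbf Ef'\le s_v$. By fact 2 and averaging, some probe $x$ in the support has a sign vector $w$ such that
$$\int_{\text{non-probes of }v}(w^T\sigma)^2d\nu\le s_vD+2\sqrt{kD}=(s_v+2\eta)D.$$

Extend $w$ by zeros and use it as the test direction. The signals of the probes of $v$ contribute at most $\theta\lambda^2D=\eta D$ to the second moment along $w$. The signals of other elements contribute nothing. By (2), the second moment of the noise is at most $D/L\le\eta^2D$. The triangle inequality in $L^2(\nu)$ now gives
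$$\int(w^Ty)^2d\nu(y)\le D\left(\sqrt{s_v+3\eta}+\eta\right)^2\le D(s_v+6\eta).$$
Since $w^Tx\ge(1-\eta)\lambda D$, the lemma follows. ■

**Proof of Theorem 2:** For (i), take $C$ and $S$ as in (1). The matrix $M_S$ is diagonal, with entries
$$W_j+\frac{G|C|}{Q^2},\qquad\text{where}\quad W_j=\frac1L\sum_{\text{classes in }S}a_j^2.$$
On the private block of an element of $C$ we have $W_j\ge1$. If a class of $S$ has nonzero amplitude in the coordinate $j$ of a rule $(v,P)$, then $P$ meets $C$, because $C$ is supported. In that case $W_j\ge\theta4^L$.

Measure lengths in the norm $(x^TM_S^{-1}x)^{1/2}$. The signal of a point of $S$ has squared length at most $\lambda^2D+k/\theta=(1+\eta)\lambda^2D$. Its noise has squared length at most $Gn/|C|$. Since $Gn\le\eta^2B$,
$$\beta(S)\le\left(\sqrt{(1+\eta)\lambda^2D|C|}+\eta\sqrt B\right)^2\le(1-\epsilon+5\eta)B\le(1+\delta)(1-\epsilon)B.$$
The mean of $S$ is zero, so $\bar\beta(S)=\beta(S)$.

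For (ii), we show that $\beta(\nu)\ge(1-\frac\delta2)B$. We may assume $\beta(\nu)<B$. By lemmas 1 and 2, at least $(1-\eta)N$ elements are live. One of them has $s_v\le|\nu|/((1-\eta)N)$. Lemma 3 and $|\nu|\ge\delta N$ then give
$$\beta(\nu)\ge\frac{(1-\eta)^3}{1+6\eta/\delta}\,B\ge\left(1-\frac\delta2\right)B.$$
By fact 1, $\bar\beta(\nu)\ge\beta(\nu)-1\ge(1-\delta)B$.

For (iii), pass to the points $Qx$ and to total mass one. The second moment matrix of the whole list is diagonal, with entries $Q^2W_j/N+G$, where $W_j$ is now summed over all classes. Both $W_j$ and $Q^2/N$ are bounded in terms of $\delta$, which gives the upper bound.

Finally, let $w$ be a unit vector. By fact 4, at most a $\delta/2$ fraction of each class has $|w^T(Qx)|\le1$. A part of mass at least $\delta$ therefore has $w^TM_\nu w\ge\delta/2$. ■

## 4 Hardness over One-Bit Support

A coordinate with only two values cannot hold a geometric sequence. We will instead give each rule a block of coordinates, and let the fraction of ones in that block decrease geometrically. Probes are no longer needed, since the dimension of the surviving points will supply the lower bound.

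In this section we set
$$L=\frac k{\eta^2},\qquad h=2^{L+1},\qquad D=\frac{kh}\eta,\qquad\kappa=\frac1{(kL)^2}.$$
Each element has a private block of $D$ coordinates, and each rule has a block of $h$ coordinates. Thus $DN\le n\le(1+\eta)DN$. The *density* of a 0/1 vector on a block is its fraction of ones there. The class $(v,l)$ consists of all 0/1 vectors with density

- $\frac12$ on the private block of $v$,
- $2^{-l-1}$ on the block of each rule with head $v$,
- $\frac12$ on the block of each rule $(u,P)$ with $v\in P$, and
- $0$ on every other block.

A class has at most $2^{D+kh}$ vectors, which is a constant. We repeat the vectors of each class equally often, so that all classes have the same constant size. The list then has $O(n)$ points.

For a block $z$ of size $h_z$, let $x^z$ be the restriction of $x$ to $z$ with its average subtracted from each coordinate. This vector lies in the space $H_z$ of vectors on $z$ with sum zero. For a random point of a fixed class, the vectors $x^z$ are independent and have mean zero. If the class has density $p$ on $z$, then symmetry under permutations of the block gives
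$$|x^z|^2=h_z\,p(1-p),\qquad\mathbf E[(w^Tx)^2]=\frac{h_z}{h_z-1}\,p(1-p)\,|w|^2\quad\text{for }w\in H_z.\tag{3}$$

**Lemma 4 (Supported Sets Are Outlier-Free)** *Let $S$ consist of the points owned by a nonempty supported set $C$. Then $\beta(S)$ and $\bar\beta(S)$ are at most $(1+2\eta)D|C|$.*

**Proof:** By fact 1, it is enough to bound $\beta$ for the lifted points $\hat x=(x,1)$. Write $\hat x=x^\circ+\sum_zx^z$. The vector $x^\circ$ is orthogonal to every $H_z$ and depends only on the class of $x$. Since $S$ is a union of classes, the second moment matrix $M$ of the lifted points is block diagonal with respect to this decomposition. We bound the contributions to $\hat x^TM^+\hat x$ separately.

The class of $x$ alone adds $\frac1Lx^\circ(x^\circ)^T$ to $M$, so $x^\circ$ contributes at most $L$.

Suppose $x^z\ne0$. Then some element of $C$ has density $\frac12$ on $z$ in all its classes. This is clear for a private block, and for the block of a rule it holds because $C$ is supported. By (3), $M\succeq\frac14I$ on $H_z$ and $|x^z|^2\le h_z/4$. So $x^z$ contributes at most $h_z$.

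A point is nonzero on one private block and on at most $k$ rule blocks. Hence $\hat x^TM^+\hat x\le L+D+kh\le(1+2\eta)D$. Multiplying by the mass $|C|$ completes the proof. ■

Given a part $\nu$, we now call an element *live* if $\nu$ gives its points mass greater than $\kappa$.

**Lemma 5 (Cascade along a Block)** *If $|\nu|\ge\delta N$ and $\beta(\nu)<n$, then the live elements form a nonempty supported set.*

**Proof:** Some element is live because $\kappa<\delta$. Suppose that $v$ is live and that $(v,P)$ is a rule for which $P$ has no live element. Let $z$ be the block of this rule. Choose a point $x$ in the support whose density $p$ on $z$ is largest, so that $0<p\le\frac12$. Put $w=x^z$. Then
$$w^Tx=|w|^2\ge hp/2.$$

Only points of $v$ and of $P$ have a nonzero projection on $w$. By (3), a class of density $p'$ contributes at most $2p'|w|^2/L$ to the second moment along $w$. The classes of $v$ with positive mass have densities that are distinct powers of two, all at most $p$. Together they contribute at most $4p|w|^2/L$.

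If any point of $P$ has positive mass, then $p=\frac12$. Each element of $P$ has mass at most $\kappa$. By the Cauchy–Schwarz inequality and fact 3, it contributes at most $\sqrt\kappa\,|w|^2$. The elements of $P$ together contribute at most $|w|^2/L=2p|w|^2/L$.

The second moment along $w$ is therefore at most $6p|w|^2/L$, and
$$\beta(\nu)\ge\delta N\,\frac{L|w|^2}{6p}\ge\frac{\delta NLh}{12}=\frac{\delta DN}{12\eta}\ge n.$$
This is a contradiction. ■

**Proof of Theorem 1:** For (i), take $C$ and $S$ as in (1). By lemma 4, both $\beta(S)$ and $\bar\beta(S)$ are at most
$$(1+2\eta)(1-\epsilon+\eta)n\le(1+\delta)(1-\epsilon)n.$$

For (ii), we show that $\beta(\nu)\ge(1-3\eta)n$. We may assume $\beta(\nu)<n$. By lemmas 1 and 5, at least $(1-\eta)N$ elements are live.

On its private block, a random point of an element is uniform among the $\binom D{D/2}\ge2^D/(D+1)$ balanced patterns. A live element thus retains more than $\kappa2^D/(D+1)$ distinct patterns. An affine space of dimension $r$ contains at most $2^r$ vectors with 0/1 entries, since some $r$ coordinates determine the rest (see [O 88]). The differences of the retained patterns therefore span a space of dimension at least
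$$D-\log_2\frac{D+1}\kappa\ge D-\log_2(2L^5h)\ge D-h\ge(1-\eta)D.$$

The difference of two points of one element vanishes on every other private block. Projecting onto the private coordinates, we see that these dimensions add. So the support of $\nu$ spans at least $(1-\eta)^2DN\ge(1-3\eta)n$ dimensions. By fact 1, $\beta(\nu)\ge(1-3\eta)n$, and $\bar\beta(\nu)\ge\beta(\nu)-1\ge(1-\delta)n$. ■

In [DV 04], one-bit points are taken from $\{1,2\}^n$. The proof survives adding 1 to every coordinate. The lifted points change by an invertible linear map, the direction in lemma 5 has sum zero, and the dimension count uses only differences.

**Proof of Corollary 1:** Choose $\delta<\min\{\epsilon,1-\epsilon'\}$ so small that $c(1+\delta)(1-\epsilon)<1-\delta$. Run the proposed algorithm on the list of theorem 1, and evaluate its output using fact 1. The value is less than $(1-\delta)n$ exactly when the formula is satisfiable.

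Since $n\le s^{1+o(1)}$, the stated running time would decide satisfiability in time $2^{o(s)}$. By the sparsification lemma [IPZ 01], this contradicts the Exponential Time Hypothesis. ■

The same argument proves the corollary for the instances of theorem 2.

## 5 A Nearly Matching Algorithm

An outlier-free subset lies in an ellipsoid, which has about $n^2/2$ parameters. We show that it is enough to guess $O(n)$ of the points, with weights. The ellipsoid does not determine the subset, since points inside it may also be worth deleting. Choosing among them is a problem of experimental design.

**Theorem 3 (Approximation Scheme)** *Suppose we are given a list of $m\ge2$ rational points, parameters $\epsilon,\delta\in(0,1)$, and an integer $r\ge1$. In time $(m/\delta)^{O(r/\delta^2)}$ times a polynomial in the input length, one can find a subset $S$ such that*

*(i) $|S|\ge(1-\epsilon)m$;*

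*(ii) $\beta(S)\le(1+\delta)\beta(S^*)$ for every subset $S^*$ of at least $(1-\epsilon)m$ points that spans at most $r$ dimensions.*

Taking $r=n$ gives a $(1+\delta)$-approximation to $\mathrm{OPT}_\epsilon$. For fixed $\delta$ and inputs of length polynomial in $n$, the time is $2^{O(n\log n)}$.

We use two published results about vectors that span at most $r$ dimensions. Let $0<\zeta\le\frac13$.

*Sparsification* [BSS 12]. If $M=\sum xx^T$, then there are weights $c_x\ge0$, at most $\lceil16r/\zeta^2\rceil$ of them nonzero, such that $(1-\zeta)M\preceq\sum c_xxx^T\preceq M$.

*Rounding* [ALSW 21]. Given weights $y_x\in[0,1]$ whose sum is an integer $j\ge5r/\zeta^2$, one can find in polynomial time a set $S$ of at most $j$ of the vectors such that $\sum_{x\in S}xx^T\succeq(1-3\zeta)\sum y_xxx^T$.

Let $\zeta=1/\lceil20/\delta\rceil$ and $K=16r/\zeta^2$.

**Algorithm 1 (Guess and Round):**

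1. Record the whole list, and every subset whose size is between $(1-\epsilon)m$ and $K$.
2. Enumerate the matrices $A=\sum c_xxx^T$ in which at most $K$ weights are nonzero and each weight is a multiple of $\zeta$ in $[0,m/\zeta]$. For each $A$, and each value $\tau$ of $x^TA^+x$ on the list, let $T$ be the set of points in the range of $A$ with $x^TA^+x\le\tau$.
3. For each such $A$ and $T$, and each integer $j$ with $\max\{K,(1-\epsilon)m\}\le j\le|T|$, look for $y\in[0,1]^T$ with $\sum y_x=j$ and $\sum y_xxx^T\succeq(1-\zeta)A$. If one is found, round it, add points of $T$ until there are exactly $j$, and record the result.
4. Return the recorded set with the least $\beta$.

The search in step 3 is a semidefinite program. We need it to succeed only when some $y$ meets the stronger constraint $\sum y_xxx^T\succeq A$. With this slack, the ellipsoid method runs in polynomial time.

**Proof of Theorem 3:** Property (i) is immediate, and the running time follows by counting the choices in steps 1 and 2. For (ii), step 1 lets us assume that $j=|S^*|>K$. Let $M=\sum_{x\in S^*}xx^T$.

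We first show that step 2 includes a matrix close to $M$. Set aside the points of $S^*$ with $x^TM^+x<\zeta/m$. Since $xx^T\preceq(x^TM^+x)M$, these points account for at most $\zeta M$. Sparsify the others. Each weight satisfies $c_xxx^T\preceq M$, so $c_x\le1/(x^TM^+x)\le m/\zeta$. Rounding the weights down to multiples of $\zeta$ loses at most another $\zeta M$. The resulting matrix is enumerated in step 2, and
$$(1-3\zeta)M\preceq A\preceq M.$$

For this $A$, take
$$\tau=\max_{x\in S^*}x^TA^+x\le\frac{\beta(S^*)}{(1-3\zeta)j}.$$
Then $S^*\subseteq T$, and the indicator vector of $S^*$ meets the stronger constraint. So step 3 records a set $S\subseteq T$ of $j$ points with $\sum_{x\in S}xx^T\succeq(1-3\zeta)(1-\zeta)A$. By fact 1,
$$\beta(S)\le\frac{j\tau}{(1-3\zeta)(1-\zeta)}\le\frac{\beta(S^*)}{1-7\zeta}\le(1+\delta)\beta(S^*).\qquad■$$

## 6 Distances from the Mean

Corollary 1 excludes constant ratios below $\frac1{1-\epsilon}$ for $\bar\beta$. We now show that every larger constant can be achieved.

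**Theorem 4 (Approximation about the Mean)** *Fix $\delta\in(0,1)$. Given a list of $m$ rational points and $\epsilon\in(0,1)$, one can find in polynomial time a subset of at least $(1-\epsilon)m$ points whose value of $\bar\beta$ is within a factor $\frac{1+\delta}{1-\epsilon}$ of the least possible.*

**Proof:** Let $S^*$ be optimal and put $\beta^*=\bar\beta(S^*)$. Lift every point to $\hat x=(x,1)$. By fact 1, every nonempty subset satisfies $\beta(\hat S)=\bar\beta(S)+1$. We run three procedures and return the best feasible answer.

The first is the outlier ordering of [DV 04], applied to the lifted points. We recall its analysis. While more than $\lceil(1-\epsilon)m\rceil$ points remain, it deletes a point maximizing $\hat x^TM^+\hat x$, where $M$ is the sum of $\hat y\hat y^T$ over the remaining points. It returns the best set seen.

Let $S$ be the last set seen that contains $S^*$. Either $S=S^*$, or the point deleted next belongs to $S^*$. The value of $\hat x^TM^+\hat x$ at that point can only increase when $S$ is replaced by $S^*$. In both cases,
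$$\bar\beta(S)+1\le\frac{|S|}{|S^*|}(\beta^*+1)\le\frac{\beta^*+1}{1-\epsilon}.$$
This proves the theorem when $\beta^*\ge1/\delta$.

The second procedure checks whether $(1-\epsilon)m$ of the points coincide. This handles the case $\beta^*=0$.

In the remaining case, fact 1 shows that $1\le\beta^*<1/\delta$ and that $\hat S^*$ spans at most $\beta^*+1$ dimensions. The third procedure is Algorithm 1 on the lifted points, with $r=\lceil1/\delta\rceil+1$ and accuracy $\delta/2$. It runs in polynomial time, and its output satisfies
$$\bar\beta(S)\le\left(1+\tfrac\delta2\right)(\beta^*+1)-1\le(1+\delta)\beta^*.\qquad■$$

## 7 Some Properties of Second Moments

The following facts are standard or follow quickly from standard results. We give proofs in the forms that we used.

**Fact 1** *Let $\nu$ be a nonzero measure with finite support, and let $\hat\nu$ be its image under $x\mapsto(x,1)$. Then*

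*(i) $\beta(\nu)=|\nu|\max_{x\in\operatorname{supp}\nu}x^TM_\nu^+x$;*

*(ii) $\beta(\nu)$ is at least the dimension of the span of the support;*

*(iii) $\bar\beta(\nu)+1=\beta(\hat\nu)\ge\beta(\nu)$.*

**Proof:** A point $x$ of the support lies in the range of $M_\nu$. By Cauchy–Schwarz, $(w^Tx)^2\le(w^TM_\nu w)(x^TM_\nu^+x)$, with equality at $w=M_\nu^+x$. This gives (i). The integral of $x^TM_\nu^+x$ is the rank of $M_\nu$, which gives (ii).

For (iii), normalize $\nu$ and let $\bar x$ be its mean. An invertible linear map takes each $(x,1)$ to $(x-\bar x,1)$, and such maps preserve $\beta$. The new second moment matrix is block diagonal, with the covariance of $\nu$ as one block and 1 as the other. The equality now follows from (i). The inequality follows by using only directions whose last coordinate is zero. ■

**Fact 2** *Let $\sigma:\Omega\to\{\pm1\}^D$ be 4-wise independent uniform signs, and let $f,f'\ge0$ be functions on $\Omega$. For independent outcomes $\omega$ and $\omega'$,*
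$$\mathbf E\left[f(\omega)f'(\omega')\big(\sigma(\omega)^T\sigma(\omega')\big)^2\right]\le D\,\mathbf Ef\,\mathbf Ef'+2\sqrt{\mathbf Ef^2\,\mathbf Ef'^2}.$$

**Proof:** The left side equals
$$D\,\mathbf Ef\,\mathbf Ef'+2\sum_{i<j}\mathbf E[f\sigma_i\sigma_j]\,\mathbf E[f'\sigma_i\sigma_j].$$
The functions $\sigma_i\sigma_j$ with $i<j$ are orthonormal. Apply Cauchy–Schwarz and then Bessel's inequality. ■

**Fact 3** *Let $y$ be uniform among the vectors in $\{0,1\}^h$ with $h/2$ ones, and let $w$ have sum zero. Then $\mathbf E[(w^Ty)^4]\le|w|^4$.*

**Proof:** Generate $y$ by pairing the coordinates at random and choosing one coordinate from each pair. Given the pairing, $w^Ty=\sum\pm(w_i-w_j)/2$, with one independent sign for each pair $\{i,j\}$. The variance of this sum is at most $|w|^2/2$. Its fourth moment is at most three times the square of its variance. ■

**Fact 4** *For each $\delta>0$ there are integers $G$ and $t\ge4$ with the following property. If the uniform signs $\sigma_j$ and $\sigma_{j,i}$ are $t$-wise independent, then for every unit vector $w$ and all real numbers $c_j$,*
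$$\Pr\left[\Big|\sum_jc_j\sigma_j+\sum_jw_j\sum_{i=1}^G\sigma_{j,i}\Big|\le1\right]\le\frac\delta2.$$

**Proof:** Suppose first that the signs are fully independent, and condition on the $\sigma_j$. The second sum has variance $G$, and its terms are bounded by 1. By the Berry–Esseen theorem, its distribution function is within $1/\sqrt G$ of that of $N(0,G)$. It therefore falls in any interval of length 2 with probability at most $3/\sqrt G$. This is at most $\delta/4$ when $G=\lceil(12/\delta)^2\rceil$.

By [DGJSV 10], there is a $t$ depending only on $\delta$ such that $t$-wise independence determines the probability of every halfspace to within $\delta/8$. Our event is the difference of two nested halfspaces, so its probability is at most $\delta/2$. ■
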